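# Which Regularizers Select a Pacing Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that invests in ad creatives must predict how autobidders will respond, yet second-price pacing equilibria are not unique. Wang et al. (2026) propose to select one by regularizing each agent's dual objective. We determine which regularizers achieve this, and at what cost. A regularizer $R$ replaces the budget $B$ by a spending target $S(\lambda)=B+R'(\lambda)$. The equilibrium is unique in every market if and only if $S(\lambda)/\lambda$ is strictly increasing, and online dual descent then converges to it almost surely. For efficiently computable targets, equilibria can be found in polynomial time if this ratio is nondecreasing. For every other regularizer the problem is PPAD-hard. Tikhonov regularization is on the hard side at every strength. When dual variables lie in $[1,K]$, every continuous budget-feasible selection rule underspends by a factor of $K$ in the worst case, and the best liquid-welfare approximation of a budget-feasible selecting regularizer is $(4K/27)^{1/3}$ up to an additive one. Power regularizers approach both bounds.

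## 1. Introduction

Wang et al. (2026) model LLM-based creative enhancement as a Stackelberg game. The platform invests in click-through rates (CTRs), and budget-constrained agents respond by bidding their values divided by a dual variable $\lambda_i$. Since the followers may have several equilibria, the leader's objective is ill-defined. Their remedy is to add the Tikhonov term $\frac{\epsilon}{2}\lambda_i^2$ to each dual objective, which puts a leak into the agents' learning rule, ODDB-R.

This remedy leaves the auction unchanged and alters one line of each controller. However, its uniqueness argument needs $\epsilon$ to dominate a Jacobian that depends on the market, and the market moves whenever the platform invests. We therefore ask: *which regularizers select an equilibrium in every market, and how much do they distort it?*

The answer depends on the shape of the regularizer. If an agent's rivals raise their bids by 1%, her prices can rise by 1%. If she responds by changing her own bid by more than 1%, she amplifies the disturbance. Amplification on a single interval of dual values suffices for multiplicity and hardness. If every agent attenuates instead, no pattern of competition destabilizes the market. Our contributions are:

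(1) **Characterization of Selecting Regularizers:** Uniqueness holds in all markets exactly when $S(\lambda)/\lambda$ is strictly increasing (Theorem 3.2). No smoothness of the market is needed, and ties are allowed.

(2) **Agent Learning:** Under this condition, dual descent converges almost surely, including with step sizes $z/\sqrt t$ (Theorem 4.1). With Tikhonov regularization it can fail to converge with probability one (Theorem 4.2).

(3) **A Complexity Dichotomy:** A nondecreasing ratio gives an algorithm polynomial in the input length and the number of bits of accuracy. Every other regularizer is PPAD-hard at constant accuracy (Theorem 5.1).

(4) **The Price of Selection:** We prove tight bounds on budget distortion (Theorem 6.1) and liquid welfare (Theorem 6.2). For dual variables in $[1,10]$, the welfare factor of a selecting regularizer can be brought below $2.15$, against $2$ for exact pacing equilibria.

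### 1.1. Related Work

Conitzer et al. (2022) introduced second-price pacing equilibria and showed that they need not be unique. Computing one is PPAD-hard (Chen et al., 2024), even for constant approximation (Chen & Li, 2025) and indeed for every nontrivial constant (Liu, 2026). These results concern hard budgets. We use the one-way price-setting auctions of this literature, and add an amplifier that works for every regularizer on the hard side of the threshold. Our oscillating market is an odd ring, as used for autobidders by Paes Leme et al. (2024); see Yang et al. (2026) for cycling under budgets.

Positive results for second-price pacing restrict the market. Balseiro & Gur (2019) assume strongly monotone spending. Closest to our positive results, Afiouni & Kroer (2026) prove uniqueness and convergence in smooth markets whose spending Jacobian is diagonally dominant. In such markets, our condition can be viewed as letting the regularizer supply the missing diagonal. We leave the market unrestricted, and our condition is also necessary. The multiplicative comparison behind it is in the spirit of Yates (1995).

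Babaioff et al. (2021) prove existence and a factor-2 welfare bound for agents with a convex cost of money. Such costs are dual to regularizers, so our thresholds apply to them too. Gaitonde et al. (2023) obtain factor 2 for unregularized dynamics without convergence. We measure the loss from insisting on a unique outcome.

Finally, our results correct Lemma 3.3 and Theorem 4.1 of Wang et al. (2026), which assert uniqueness and convergence for $\epsilon>0$. For each $\epsilon>0$ there are markets in which they fail.

## 2. Model and Preliminaries

### 2.1. Markets

We fix the platform's investment and study the followers' subgame. There are $I\ge2$ agents with budgets $B_i>0$. An impression is worth $w_i=\hat\alpha_i v_i$ to agent $i$, her enhanced CTR times her value per click. A **market** is a finite measure $\mu$ with bounded support on value vectors $w\in\mathbb R_{\ge0}^I$.

A **finite market** is a list of $m$ auctions with values $w_{ij}$, each of unit weight. For online learning, $\mu$ is a probability distribution and $B_i$ is a per-round budget. Drawing one of the $m$ auctions uniformly and multiplying its values by $m$ converts the first setting to the second.

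A profile is a vector $\lambda\in\Omega=[a,b]^I$, where $0<a<b$. We exclude $a=0$ because the bid is undefined there. Agent $i$ has score $w_i/\lambda_i$, and the price $p(w,\lambda)$ is the second-highest score. An **allocation at $\lambda$** measurably assigns to each $w$ a probability vector $x(w)$ supported on the highest scores. Agent $i$ spends
$$s_i=\int x_i(w)\,p(w,\lambda)\,d\mu .$$

### 2.2. Regularizers and Equilibrium

Agent $i$'s dual objective is
$$\mathcal D_i(\lambda)=\lambda_iB_i+\int\Big(w_i-\lambda_i\max_{k\ne i}\frac{w_k}{\lambda_k}\Big)_+d\mu .$$
It is convex in $\lambda_i$, with subgradient $B_i-s_i$. A **regularizer** is a convex, continuously differentiable function $R_i$ on $[a,b]$ with $B_i+R_i'\ge0$. Its **target** and **ratio** are
$$S_i(y)=B_i+R_i'(y),\qquad \rho_i(y)=S_i(y)/y .$$
Thus targets are exactly the continuous, nondecreasing, nonnegative functions on $[a,b]$.

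**Definition 2.1** (Regularized Equilibrium). A profile $\lambda$, with an allocation at $\lambda$, is a regularized equilibrium if for all $i$,
$$\lambda_i<b\ \Rightarrow\ s_i\le S_i(\lambda_i),\qquad \lambda_i>a\ \Rightarrow\ s_i\ge S_i(\lambda_i).\tag{1}$$

These are the optimality conditions for minimizing $\mathcal D_i+R_i$. Without ties, they describe exactly the pure Nash equilibria of the regularized dual game. With ties, they also require a consistent split of tied impressions, as in Conitzer et al. (2022). Uniqueness always refers to the profile $\lambda$.

## 3. Equilibrium Selection Analysis

A change of profile alters both winners and prices. The following lemma separates the two effects.

**Lemma 3.1** (Comparison). *Let $x,x^*$ be allocations at profiles $\lambda,\lambda^*$, with spends $s,s^*$. Put $d_i=\log(\lambda_i/\lambda_i^*)$, $\Delta=\|d\|_\infty$ and $\tilde s_i=\int x_i^*(w)p(w,\lambda)\,d\mu$. For every nondecreasing $\varphi:\mathbb R\to\mathbb R$,*
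$$\sum_i\varphi(d_i)s_i\le\sum_i\varphi(d_i)\tilde s_i,\qquad e^{-\Delta}s_i^*\le\tilde s_i\le e^{\Delta}s_i^* .$$

**Theorem 3.2** (Selecting Regularizers).

*(i) If every $\rho_i$ is strictly increasing, every market has exactly one equilibrium profile. In finite markets, it is continuous in the values.*

*(ii) If the ratio of a target $S$ is not strictly increasing, some market with three auctions and two agents, both with target $S$, has two equilibrium profiles.*

*Sketch.* For (i), apply Lemma 3.1 to the agents whose dual variables differ by the largest factor. For (ii), let two agents set each other's prices and contest a third auction (Appendix A). □

For Tikhonov regularization, $\rho(y)=B/y+\epsilon$ is decreasing for every $\epsilon$. For example, take $B=1$, $\epsilon=0.1$, and auctions with values $(3,1.2)$, $(1.2,3)$ and $(1,1)$. Both $\lambda=(2,1)$ and $\lambda=(1,2)$ meet the targets exactly, and neither has a tie. Multiplying the values by independent, smooth, mean-one noise with small support preserves both equilibria. Thus the failure does not come from boundaries or nonsmoothness.

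*Table 1.* Consequences of Theorems 3.2 and 5.1 for $a=1$.

| Regularization | Target $S(y)$ | Unique in all markets | PPAD-hard |
|---|---|---|---|
| Tikhonov, $\frac\epsilon2y^2$ | $B+\epsilon y$ | for no $\epsilon$ | for all $\epsilon\ge0$ |
| Centered, $\frac\epsilon2(y-1)^2$ | $B+\epsilon(y-1)$ | iff $\epsilon>B$ | if $\epsilon<B$ |
| Power | $B(y/b)^\theta$ | iff $\theta>1$ | if $\theta<1$ |
| Cost of money $s+s^r$ ($r>1$, $b$ large) | $\big(\frac{y-1}{r}\big)^{1/(r-1)}$ | iff $r\le2$ | if $r>2$ |

The last row is the model of Babaioff et al. (2021), where an agent with cost of money $C$ sets $\lambda=C'(s)$. Its threshold is quadratic cost.

## 4. Online Learning in the Follower's Subgame

Let values be drawn i.i.d. from $\mu$, and let $P_{i,t}$ be agent $i$'s payment in round $t$, under any tie-breaking rule. With a general regularizer, the ODDB-R update is
$$\lambda_{i,t+1}=\Pi_{[a,b]}\big[\lambda_{i,t}+\eta_t\big(P_{i,t}-S_i(\lambda_{i,t})\big)\big],\tag{2}$$
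where $\Pi$ is projection. Each agent observes only her own payments.

**Theorem 4.1** (Convergence). *Suppose every $\rho_i$ is strictly increasing, and the step sizes are nonincreasing with $\sum_t\eta_t=\infty$ and $\eta_t\log t\to0$. In every market and from every initial profile, (2) converges almost surely to the equilibrium profile.*

*Sketch.* Lemma 3.1 with $\varphi(d)=d^q$, for large odd $q$, gives a potential with negative drift away from equilibrium (Appendix B.1). □

**Theorem 4.2** (Non-Convergence). *Let $S$ be smooth and strictly increasing, with a ratio that is not nondecreasing. Let $\eta_t=zt^{-\gamma}$ with $z>0$ and $\gamma\in(\frac12,1]$. There is a market with common target $S$ and a unique equilibrium in which (2) almost surely has no limit, from every initial profile.*

*Sketch.* The equilibrium of a long odd ring of price-setting agents is linearly unstable (Appendix B.2). □

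## 5. Computing Regularized Equilibria

For $0<\delta\le\frac12$, a **$\delta$-equilibrium** of a finite market relaxes Definition 2.1 in two ways. An auction may go to agents with at least $1-\delta$ times the highest score, and the inequalities on spending in (1) may fail by an additive $\delta$. Prices remain the second-highest scores.

**Theorem 5.1** (Dichotomy).

*(i) Suppose every $\rho_i$ is nondecreasing, and every $S_i$ is $\Lambda$-Lipschitz ($\Lambda\ge1$) and can be evaluated to $k$ bits in time polynomial in $k$ and the length of its argument. For rational input, a $\delta$-equilibrium can be computed in time polynomial in the input length, $\log\Lambda$ and $\log(1/\delta)$.*

*(ii) Fix any target $S$ whose ratio is not nondecreasing. For some constant $\delta>0$, computing a $\delta$-equilibrium is PPAD-hard, even if all agents have target $S$ and each auction has at most three positive values.*

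*Sketch.* For (i), we smooth the allocation and obtain a map that is nonexpansive in the maximum norm at every temperature. We then apply the contraction algorithm of OpenAI, as presented by Fearnley (2026). For (ii), a single decrease of the ratio yields amplifying intervals at all small scales. Chaining them implements the gates of Pure-Circuit (Appendix C). □

## 6. The Price of Selection

We now normalize $a=1$ and $b=K$, so that $\lambda_i=1$ is truthful bidding. A finite market is **safe** if any agent with $\lambda_i=K$ spends at most $B_i$, whatever the others do and however ties are split. This expresses the assumption of Wang et al. (2026) that the cap is large enough to enforce the budget. It holds, for example, if $\sum_jw_{ij}\le KB_i$ for all $i$.

A profile has **distortion at most $D$** if some allocation at it satisfies $s_i\le B_i$ for all $i$, and $s_i\ge B_i/D$ whenever $\lambda_i>1$. Exact pacing equilibria have $D=1$. For $\theta>1$, the **power regularizer** is
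$$R_i(y)=B_i\Big(\frac{y^{\theta+1}}{(\theta+1)K^\theta}-y\Big),\qquad S_i(y)=B_i(y/K)^\theta .$$
Its ratio is strictly increasing. As $\theta\downarrow1$, its distortion is optimal among all continuous selection rules, including centralized ones.

**Theorem 6.1** (Budget Distortion). *On safe markets, the equilibrium of the power regularizer is continuous in the values and has distortion at most $K^\theta$. For $1\le D<K$, no rule that is continuous in the values selects a profile of distortion at most $D$ in every safe market, even with two agents and two auctions.*

Welfare degrades much more slowly. The **liquid welfare** of an allocation is $\mathrm{LW}=\sum_i\min\{B_i,\sum_jx_{ij}w_{ij}\}$. Let $\mathrm{OPT}$ be its maximum over all fractional assignments of the auctions.

**Theorem 6.2** (Cube-Root Law).

*(i) In a safe market, every equilibrium of the power regularizer satisfies*
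$$\mathrm{OPT}\le\Big(1+\max\big\{1,(4K^\theta/27)^{1/3}\big\}\Big)\,\mathrm{LW}.$$

*(ii) Let $K\ge2$. Assign to each budget $B$ a target $S_B\le B$, in any way that makes the equilibrium profile unique in all markets. Then some safe market has an equilibrium with $\mathrm{OPT}/\mathrm{LW}\ge(4K/27)^{1/3}$.*

*Sketch.* An agent at dual value $\lambda$ obtains value at least about $B\lambda^2/K$, while the impressions she loses sell for at least $1/\lambda$ of their value to her. The two bounds balance at $\lambda\asymp K^{1/3}$. Both theorems are proved in Appendix D. □

For $K<27/4$ and $\theta$ close to one, this recovers the factor 2 known for exact equilibria (Aggarwal et al., 2019; Babaioff et al., 2021), now with uniqueness, convergence and efficient computation.

## 7. Discussion and Conclusion

Regularization can give a Stackelberg leader a unique and continuous follower profile, provided the spending target grows faster than the dual variable. Tikhonov regularization never meets this condition. The power regularizer meets it while respecting budgets in equilibrium. Its main cost is unspent budget, which no continuous selection avoids in the worst case.

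Our results concern the followers' subgame under a fixed investment. We do not prove convergence of the leader's policy, and we report no experiments.

## Impact Statement

This work is theoretical. The stabilizing regularizers can leave budgets substantially unspent, which a platform adopting them should disclose to advertisers.

# A. Omitted Proofs from Section 3

## A.1. Proof of Lemma 3.1

Fix $w\neq0$. If $i$ has a highest score at $\lambda$ and $k$ has one at $\lambda^*$, then $w_i,w_k>0$ and
$$w_i/\lambda_i\ge w_k/\lambda_k,\qquad w_k/\lambda_k^*\ge w_i/\lambda_i^* .$$
Multiplying gives $d_i\le d_k$. Hence $\sum_ix_i(w)\varphi(d_i)\le\sum_ix_i^*(w)\varphi(d_i)$. Multiplying by $p(w,\lambda)$ and integrating proves the first claim.

Every score changes by a factor in $[e^{-\Delta},e^\Delta]$, so the second-highest score does too. This proves the second claim. □

## A.2. Proof of Theorem 3.2

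**1. Existence.** Let $\mathcal P(\lambda)$ be the set of spend vectors of allocations at $\lambda$. Grouping impressions by their set of highest-scoring agents writes it as a finite sum of scaled simplices, so it is compact and convex. Its support function in direction $y$ is
$$\int p(w,\lambda)\max\{y_i: i\text{ has a highest score}\}\,d\mu .$$
By Fatou's lemma this is upper semicontinuous in $\lambda$, so $\mathcal P$ has a closed graph. Apply Kakutani's theorem to
$$(\lambda,s)\mapsto\{\Pi_\Omega(\lambda+s-S(\lambda))\}\times\mathcal P(\lambda),$$
with $s$ in a large cube. A fixed point satisfies (1).

**2. Uniqueness.** Take equilibria $\lambda\ne\lambda^*$. Exchanging them if necessary, $A=\{i:d_i=\Delta\}$ is nonempty. For $i\in A$ we have $\lambda_i>a$ and $\lambda_i^*<b$. By (1) and Lemma 3.1 with $\varphi=\mathbf 1_{[\Delta,\infty)}$,
$$\sum_{A}S_i(\lambda_i)\le\sum_As_i\le e^\Delta\sum_As_i^*\le e^\Delta\sum_AS_i(\lambda_i^*).$$
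But $\rho_i(\lambda_i)>\rho_i(\lambda_i^*)$ means $S_i(\lambda_i)>e^\Delta S_i(\lambda_i^*)$ for every $i\in A$, a contradiction.

**3. Continuity.** If the values of finite markets converge, every limit point of their equilibria $(\lambda,x)$ is an equilibrium of the limit market. Compactness and uniqueness give continuity of $\lambda$.

**4. Necessity.** Take $L<H$ in $[a,b]$ with $\rho(L)\ge\rho(H)$. Put
$$c=LS(H),\qquad g=HS(L)-LS(H)\ge0,\qquad W>cH/L.$$
Consider the auctions $(W,c)$, $(c,W)$ and $(g,g)$. At $\lambda=(H,L)$, agent 1 wins the first and pays $c/L=S(H)$. Agent 2 wins the other two and pays $(c+g)/H=S(L)$. So $(H,L)$ is an equilibrium, and by symmetry so is $(L,H)$. □

# B. Omitted Proofs from Section 4

## B.1. Proof of Theorem 4.1

Let $(\lambda^*,x^*)$ be an equilibrium, and define $d$ and $\Delta$ as functions of $\lambda$ as in Lemma 3.1. Fix $\delta>0$. It suffices to show that $\limsup_t\Delta(\lambda_t)\le2\delta$ almost surely.

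**1. Drift.** Define
$$\tau_i(\lambda)=\begin{cases}e^\Delta S_i(\lambda_i^*)-S_i(\lambda_i)&\text{if }d_i>0,\\ S_i(\lambda_i)-e^{-\Delta}S_i(\lambda_i^*)&\text{if }d_i<0.\end{cases}$$
If $d_i>0$ then $\lambda_i^*<b$, so $s_i^*\le S_i(\lambda_i^*)$. If $d_i<0$ then $\lambda_i^*>a$, so $s_i^*\ge S_i(\lambda_i^*)$. For odd $q$ and every allocation at $\lambda$, Lemma 3.1 therefore gives
$$\Gamma:=\sum_id_i^q\big(s_i-S_i(\lambda_i)\big)\le\sum_{i:\,d_i\ne0}|d_i|^q\tau_i(\lambda).$$

Since $\rho_i$ is strictly increasing, $\tau_i<0$ whenever $|d_i|=\Delta>0$. Also $\tau_i$ is continuous on the compact set $\{\Delta\ge\delta,\ |d_i|\ge\Delta/2\}$. So there are $\kappa>0$ and $r\in[\frac12,1)$ such that $\tau_i\le-\kappa$ whenever $\Delta\ge\delta$ and $|d_i|\ge r\Delta$.

Let $M>0$ bound all $\tau_i$ from above. Choose an odd $q$ with $IMr^q\le\kappa/2$ and $2^{q+1}\ge3Ib/a$. Whenever $\Delta\ge\delta$,
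$$\Gamma\le(-\kappa+IMr^q)\Delta^q\le-\kappa\delta^q/2=:-2c .$$

**2. Potential.** Let
$$V(\lambda)=\sum_i\int_{\lambda_i^*}^{\lambda_i}\big(\log(y/\lambda_i^*)\big)^q\,dy .$$
This function is smooth on $(0,\infty)^I$, with $\partial_iV=d_i^q$. Projection onto $\Omega$ does not increase it. Substituting $y=\lambda_i^*e^z$ shows that on $\Omega$,
$$a\Delta^{q+1}\le(q+1)V\le Ib\,\Delta^{q+1}.$$
Put $v=Ib\,\delta^{q+1}/(q+1)$. Then $V\ge v$ implies $\Delta\ge\delta$, and $V\le3v$ implies $\Delta\le2\delta$.

Write $V_t=V(\lambda_t)$, and let $\mathcal F_t$ be the history before round $t$. Payments are bounded, and their conditional mean is the spend vector of an allocation at $\lambda_t$. By Taylor's theorem there are $G$ and $t_0$ such that for $t\ge t_0$,
$$|V_{t+1}-V_t|\le G\eta_t\le v,\qquad \mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\le-c\eta_t\ \text{ on }\{V_t\ge v\}.$$

**3. Excursions.** We use the exponential drift method (Hajek, 1982). Fix $n\ge t_0$ and let $\nu$ be the first $t\ge n$ with $V_t<v$. Put $\kappa_0=\min\{1/G,\,c/(2G^2)\}$ and $\beta=\kappa_0/\eta_n$. Since $\eta_t\le\eta_n$ for $t\ge n$, and $e^y\le1+y+y^2$ for $|y|\le1$, the process
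$$\exp\Big(\beta(V_{t\wedge\nu}-V_n)+\frac{\beta c}{2}\sum_{n\le k<t\wedge\nu}\eta_k\Big)$$
is a nonnegative supermartingale starting at 1. It is almost surely bounded and $\sum\eta_k=\infty$, so $\nu<\infty$ almost surely. Thus $V_t<v$ infinitely often.

By the maximal inequality, the probability that $V_t\ge V_n+v$ for some $t\in[n,\nu]$ is at most $e^{-\kappa_0v/\eta_n}$. This is summable in $n$ because $\eta_n\log n\to0$. Almost surely, the event therefore occurs for only finitely many $n$.

For all later $n$, if $V_{n-1}<v$ then $V_n<2v$, and $V$ stays below $3v$ until it next falls below $v$. Hence $V_t\le3v$ eventually. □

## B.2. Proof of Theorem 4.2

We use the following local result (Pemantle, 1990, Theorem 1). Let $X_{t+1}=X_t+\eta_t(F(X_t)+\xi_t)$ near a zero $X^\circ$ of a smooth field $F$, with $\eta_t$ as in the theorem and martingale differences $\xi_t$. Suppose $DF(X^\circ)$ has an eigenvalue with positive real part. Suppose also that, near $X^\circ$, the $\xi_t$ are bounded and $\mathbb E[(\xi_t\cdot e)_+\mid\mathcal F_t]$ is bounded away from zero over all unit vectors $e$. Then $\Pr[X_t\to X^\circ]=0$.

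**1. The Market.** There is $y\in(a,b)$ with $\rho'(y)<0$, that is, $S'(y)<\rho(y)$. Choose an odd $I\ge3$ with $\rho(y)\cos(\pi/I)>S'(y)$, and put $c=yS(y)$. In auction $i\in\mathbb Z_I$, agent $i-1$ has value $c$, agent $i$ has value $2cb/a$, and all other values are zero. Add one auction with all values zero. Each round draws one of the $I+1$ auctions uniformly, with values multiplied by $I+1$.

Agent $i$ always wins auction $i$, so $s_i=c/\lambda_{i-1}$. Since $S$ is strictly increasing, (1) reads $\lambda_i=f(\lambda_{i-1})$ for a nonincreasing function $f$ with $f(y)=y$. Since $I$ is odd, the $I$-th iterate of $f$ is nonincreasing and has only one fixed point. So $\lambda^\circ=(y,\dots,y)$ is the unique equilibrium.

**2. Any Limit Is an Equilibrium.** The mean field is $F_i(\lambda)=c/\lambda_{i-1}-S(\lambda_i)$. The noise $\xi_t$ is bounded, so $\sum\eta_t\xi_t$ converges almost surely. Suppose $\lambda_t\to\lambda$ with $\lambda_i<b$ and $F_i(\lambda)>0$. Then eventually
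$$\lambda_{i,t+1}\ge\lambda_{i,t}+\eta_t\big(F_i(\lambda_t)+\xi_{i,t}\big),$$
which forces $\lambda_{i,t}\to\infty$, a contradiction. The case $\lambda_i>a$, $F_i(\lambda)<0$ is symmetric.

**3. The Equilibrium Is Avoided.** The eigenvalues of $DF(\lambda^\circ)$ are $-S'(y)-\rho(y)\omega$ for $\omega^I=1$. One has real part $\rho(y)\cos(\pi/I)-S'(y)>0$.

The payment vector is uniform on $I+1$ affinely independent points. Hence $\mathbb E[(\xi_t\cdot e)_+\mid\mathcal F_t]$ is a positive continuous function of $(\lambda_t,e)$ on a compact set, and is bounded away from zero. For large $t$, the projection is inactive near $\lambda^\circ$. Pemantle's theorem gives $\Pr[\lambda_t\to\lambda^\circ]=0$. □

# C. Omitted Proofs from Section 5

## C.1. Proof of Theorem 5.1(i)

We use the following result (Fearnley, 2026, Theorem 4.1). Given query access to a self-map $F$ of a cube that is a $(1-\gamma)$-contraction in the maximum norm, one can find $u$ with $\|F(u)-u\|_\infty\le\varepsilon$ in time polynomial in the dimension and the bit lengths of $\gamma$, $\varepsilon$ and the cube.

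Auctions with fewer than two positive values have price zero. Give them to a highest bidder and remove them. Agents with no remaining positive value receive $\lambda_i=a$ and are removed too. Write $p_j(\lambda)$ for the price of auction $j$.

**1. Parameters.** Let $\tilde S_i(y)=S_i(y)+\delta y/(4b)$, which is positive and has a nondecreasing ratio. The sum of all prices on $\Omega$ is at most $P=1+\sum_j\max_iw_{ij}/a$. Choose a positive integer $N$ with $IPe^{-N\delta/2}\le\delta/8$.

Choose a rational $\zeta>0$ with $12\zeta\le\delta$ and $6\zeta<\log(b/a)$, such that for all $i$ and all $y,y'\in[a,b]$,
$$|e^t\tilde S_i(y')-\tilde S_i(y)|\le\delta/4\quad\text{whenever }|t|\le(N+3)\zeta\text{ and }|\log(y'/y)|\le4\zeta.\tag{3}$$
By the Lipschitz bound, $N$ and $\zeta$ can be taken with polynomially many bits.

**2. A Nonexpansive Map.** We smooth the allocation by a softmax, as Xie et al. (2026) do for first-price pacing, and use a Sinkhorn-type update. For $y,u\in\mathbb R^I$, with exponentials taken coordinatewise, define
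$$Z_j(u)=\sum_k(w_{kj}e^{-u_k})^N,\qquad \pi_{ij}(u)=\frac{(w_{ij}e^{-u_i})^N}{Z_j(u)},\qquad Q_i(y,u)=\log\sum_j\frac{p_j(e^{-y})\,w_{ij}^N}{Z_j(u)} .$$
The smoothed spend at the profile $e^u$ is
$$\sum_j\pi_{ij}(u)\,p_j(e^u)=\exp\big(Q_i(-u,u)-Nu_i\big).\tag{4}$$
The function $Q_i$ is nondecreasing in all $2I$ arguments. Adding $t$ to all of them adds $(N+1)t$ to $Q_i$.

Let $\psi_i$ be the inverse of $z\mapsto\log\tilde S_i(e^z)+Nz$ on $[\log a,\log b]$, extended by constants outside its range. Since $\log\tilde S_i(e^z)-z$ is nondecreasing, $\psi_i$ is nondecreasing and $\frac1{N+1}$-Lipschitz. Thus $G_i=\psi_i\circ Q_i$ is nondecreasing and satisfies
$$G_i(v+t\mathbf 1)\le G_i(v)+t\qquad(t\ge0).\tag{5}$$
In particular, it is 1-Lipschitz in the maximum norm. Put $T(u)=G(-u,u)$.

We can evaluate $G$ to $k$ bits in polynomial time. The sums are computed in logarithms, by factoring out the largest term and discarding negligible ones. The function $\psi_i$ is computed by bisection.

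**3. An Exact Rational Contraction.** Take an integer $M\ge\max\{1,|\log a|,|\log b|\}$, and put $h=\zeta/8$ and $\xi=\zeta/(16IM)$. At points of $h\mathbb Z^{2I}$, approximate $G$ within $\xi h$ by a fixed deterministic routine. Let $\tilde G$ interpolate these rational values on the Kuhn triangulation. It is exactly computable in polynomial time, and $\|\tilde G-G\|_\infty\le2h$.

The vertices of a Kuhn simplex form an increasing chain from some $v$ to $v+h\mathbf 1$, with one coordinate changing at each step. The increments of $G_i$ along this chain are nonnegative, and by (5) they sum to at most $h$. So the gradient of $\tilde G_i$ on the simplex has $\ell_1$ norm at most $1+4I\xi$. Consequently,
$$F(u)=(1-4I\xi)\,\Pi_{[-M,M]^I}\tilde G(-u,u)$$
is a $(1-16I^2\xi^2)$-contraction of $[-M,M]^I$. It satisfies $\|F-T\|_\infty\le2h+4I\xi M=\zeta/2$. The cited algorithm with $\varepsilon=\zeta/2$ therefore finds $u$ such that $z=T(u)$ has $\|z-u\|_\infty\le\zeta$.

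**4. Rounding.** Choose a rational $\lambda\in\Omega$ with $|\log\lambda_i-u_i|\le3\zeta$, taking $\lambda_i=b$ whenever $u_i\ge\log b-\zeta$ and $\lambda_i=a$ whenever $u_i\le\log a+\zeta$. The slack allows this to be done with approximate comparisons.

If $\lambda_i<b$ then $z_i<\log b$, so $Q_i(-u,u)\le\log\tilde S_i(e^{z_i})+Nz_i$. By (4) and (3),
$$\sum_j\pi_{ij}(u)\,p_j(\lambda)\le e^{(N+3)\zeta}\tilde S_i(e^{z_i})\le S_i(\lambda_i)+\delta/2 .$$
Symmetrically, if $\lambda_i>a$, this sum is at least $S_i(\lambda_i)-\delta/2$.

If agent $i$'s score at $\lambda$ in auction $j$ is below $1-\delta$ times the highest, then
$$\pi_{ij}(u)\le\big((1-\delta)e^{6\zeta}\big)^N\le e^{-N\delta/2}.$$
Move all such mass to a highest bidder. This changes each spend by at most $\delta/8$. Rounding the allocation to rationals, within the permitted support, costs at most another $\delta/8$. The result is a $\delta$-equilibrium. □

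## C.2. Proof of Theorem 5.1(ii)

In Pure-Circuit, every node is the output of exactly one gate, and each gate involves three distinct nodes. The task is to assign values in $\{0,1,\bot\}$ subject to the following constraints.

- **NOR:** if either input is 1, the output is 0. If both inputs are 0, the output is 1.
- **PURIFY:** at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**1. Amplifying Windows.** Take $L<H$ with $\rho(L)>\rho(H)$. Then $S>0$ on $[L,H]$. A *window* is an interval $J=[l,h]\subseteq[\log L,\log H]$, and its *rise* is $\log(S(e^h)/S(e^l))$. An agent is *$J$-low* if $\log\lambda_i\le l$, and *$J$-high* if $\log\lambda_i\ge h$.

The full window has length $\ell=\log(H/L)$ and rise $\gamma\ell$ for some $\gamma\in[0,1)$. Splitting it into $n$ equal parts gives a window $J_n$ of length $\ell/n$ and rise at most $\gamma\ell/n$. Fix an even $k>\gamma/(1-\gamma)$. Then
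$$\operatorname{rise}(J_n)<\ell/(n+1)\qquad\text{for all }n\ge k.\tag{6}$$

**2. Inverters.** Let $J=[l,h]$ and $J'=[l',h']$ satisfy $h-l>\operatorname{rise}(J')$. There is then a rational $c$ with
$$e^lS(e^{h'})<c<e^hS(e^{l'}).$$
An *inverter from $J$ to $J'$* is an auction in which one or two input agents have value $c$, and an output agent has a fixed rational value of at least $4cb/a$. At every profile, the output's score is at least four times any other. She therefore wins the whole auction, at price $\max c/\lambda_i$ over the inputs $i$. Every agent will be the output of exactly one inverter, so this is her total spend.

Take $\delta$ so small that $ce^{-l}>S(e^{h'})+\delta$ and $ce^{-h}<S(e^{l'})-\delta$. In a $\delta$-equilibrium:

- If some input is $J$-low, the output is $J'$-high. Otherwise her dual variable is below $e^{h'}\le b$, so she spends at most $S(e^{h'})+\delta$. But the price is at least $ce^{-l}$.
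- If all inputs are $J$-high, the output is $J'$-low. Otherwise her dual variable exceeds $e^{l'}\ge a$, so she spends at least $S(e^{l'})-\delta$. But the price is at most $ce^{-h}$.

**3. Gates.** Create one agent per node. Decode her as 1 if she is $J_k$-low, as 0 if she is $J_k$-high, and as $\bot$ otherwise. By (6), a two-input inverter from $J_k$ to $J_k$ exists, and it implements NOR.

For PURIFY, let $J^-$ and $J^+$ be the lower and upper halves of $J_k$, each of length $\ell/(2k)$. Connect the input to the two outputs by chains of one-input inverters
$$J^\pm\to J_{2k-1}\to J_{2k-2}\to\dots\to J_k,$$
using new intermediate agents. These inverters exist by (6). Each chain has $k$ of them, an even number. So a $J^\pm$-low input gives a $J_k$-low output on the corresponding chain, and a $J^\pm$-high input gives a $J_k$-high output.

An input that is low, or high, for $J_k$ is so for both halves, and both outputs copy it. Moreover, every input is $J^-$-high or $J^+$-low, so at least one output is Boolean. This implements PURIFY.

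Only finitely many kinds of inverter are used, so one constant $\delta$ suffices and the reduction has linear size. □

The numbers $c$ do not depend on $b$. For an unbounded target such as $B+\epsilon y$, the cap is therefore slack in these instances once $b$ is large.

# D. Omitted Proofs from Section 6

## D.1. Proof of Theorem 6.1

**1. Upper Bound.** Continuity follows from Theorem 3.2. If $\lambda_i<K$ then $s_i\le S_i(\lambda_i)\le B_i$. If $\lambda_i=K$ then $s_i\le B_i$ by safety. If $\lambda_i>1$ then $s_i\ge S_i(\lambda_i)\ge B_i/K^\theta$.

**2. Lower Bound.** Choose $c>1$ and $H$ with $D<H<K/c$. For $t_1,t_2\in[0,1]$, let $\mathcal M(t_1,t_2)$ have two agents with unit budgets, and auctions $t_1(K,c)$ and $t_2(c,K)$. These markets are safe. Indeed, at $\lambda_i=K$, agent $i$ pays at most 1 in auction $i$, and loses the other auction unless its values are zero.

Consider a profile of distortion at most $D$ in $\mathcal M(1,t)$, and put $r=\lambda_1/\lambda_2$. Suppose $r\le H$. Then agent 1 wins the first auction outright, so her budget forces $c/\lambda_2\le1$. Hence $\lambda_2\ge c>1$, and so $s_2\ge1/D$. This has two consequences.

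- In $\mathcal M(1,0)$ we must have $r>H$, since otherwise $s_2=0$.
- In no $\mathcal M(1,t)$ can we have $r=H$, since then $s_2\le tc/\lambda_1\le c/(H\lambda_2)\le1/H<1/D$.

By the intermediate value theorem in $t$, a continuous rule selects a profile with $\lambda_1/\lambda_2>H$ in $\mathcal M(1,1)$. The same argument along $\mathcal M(t,1)$ shows that this profile has $\lambda_2/\lambda_1>H$. Since $H>1$, this is a contradiction. □

## D.2. Proof of Theorem 6.2

**1. Upper Bound.** Put $D=K^\theta$ and $g=\max\{1,(4D/27)^{1/3}\}$. In equilibrium, let $y_i=\sum_jx_{ij}w_{ij}$. Then $s_i\le B_i$ by Theorem 6.1, and $\lambda_is_i\le y_i$ because a winner pays at most her score.

For an optimal assignment $x'$, put $y_i'=\sum_jx'_{ij}w_{ij}$ and $q_i=\sum_jx'_{ij}p_j$, using equilibrium prices. Then $\sum_iq_i\le\sum_jp_j=\sum_is_i$. Agent $i$ receives all of auction $j$ if $w_{ij}>\lambda_ip_j$, and none of it if $w_{ij}<\lambda_ip_j$. Hence
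$$y_i'\le y_i+\lambda_i(q_i-s_i).\tag{7}$$
It suffices to prove the following inequality and sum it over $i$:
$$\min\{B_i,y_i'\}\le(1+g)\min\{B_i,y_i\}+g(q_i-s_i).\tag{8}$$

*Case 1: $y_i\ge B_i$.* The right side of (8) is at least $(1+g)B_i-gs_i\ge B_i$.

*Case 2: $y_i<B_i$ and $\lambda_i\le g$.* By (7) and $s_i\le y_i$,
$$y_i'\le y_i+gq_i\le(1+g)y_i+g(q_i-s_i).$$

*Case 3: $y_i<B_i$ and $\lambda_i>g$.* Since $\lambda_i>1$, we have $s_i\ge S_i(\lambda_i)\ge B_i\lambda_i/D$. Thus $B_i\le Dy_i/\lambda_i^2$. Bound the minimum by a convex combination and apply (7):
$$\min\{B_i,y_i'\}\le\Big(1-\frac g{\lambda_i}\Big)B_i+\frac g{\lambda_i}y_i'\le\Big(\frac{D(\lambda_i-g)}{\lambda_i^3}+1\Big)y_i+g(q_i-s_i).$$
The function $(\lambda-g)/\lambda^3$ has maximum $4/(27g^2)$, attained at $\lambda=3g/2$. Since $4D/(27g^2)\le g$, inequality (8) follows.

**2. Lower Bound.** Let $S$ be the target assigned to budget 1. By Theorem 3.2(ii), its ratio is increasing, so $S(\lambda)\le\lambda S(K)/K\le\lambda/K$. Put
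$$\ell=(K/2)^{1/3}\in[1,K],\qquad y=\ell S(\ell)\le\frac{\ell^2}{K}=\frac1{2\ell}.$$
Take three agents with budgets $B_1=B_3=1$ and $B_2=(1-y)/\ell$, and two auctions with values
$$(y,\ 0,\ y/\ell),\qquad(1-y,\ KB_2,\ 0).$$
Each agent's total value is at most $KB_i$, so the market is safe.

At $\lambda=(\ell,K,1)$, both auctions are tied. Give the first to agent 1 and the second to agent 2. The three spends are $y/\ell=S(\ell)$, $B_2\ge S_{B_2}(K)$ and $0$, so (1) holds. This equilibrium has
$$\mathrm{LW}=y+B_2\le\frac{3}{2\ell}.$$
Giving both auctions to agent 1 shows that $\mathrm{OPT}\ge1$. Hence $\mathrm{OPT}/\mathrm{LW}\ge2\ell/3=(4K/27)^{1/3}$. □
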